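\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sub}{\mathbb{S}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cl}{\mathbb{C}_D}
\newcommand{\En}{\mathcal{E}}
\newcommand{\App}{\mathcal{A}(\Sub,v^*)}
\newcommand{\Gt}{\widetilde{\Gamma}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\begin{center}
{\bf\LARGE Optimal oracle inequalities for elliptic equations\\[4pt] with sampled coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider an elliptic equation whose coefficient takes arbitrary values between $\mu$ and $\beta$ on $D$ cells, and is known only through $n\ll D$ noisy point evaluations. We ask how closely an estimator can match the best approximation of the solution in a given subspace, and how accurately it can recover the energy of the solution. Both answers are governed by an integer $k$. Reaching order $k$ takes $D^{1-1/k}$ evaluations at uniformly random points, or $(\log D)^{\lfloor\log_2k\rfloor}$ evaluations at adaptively chosen points, up to powers of $\log\log D$. Let $\cosh\omega=(\beta+\mu)/(\beta-\mu)$. At order $k$, the limiting minimax relative error for the energy is exactly $1/\cosh((k+1)\omega)$. The optimal approximation factor exceeds one by $1/\sinh^2(k\omega)$, up to a universal constant. For $k=1$ this constant is one: the Galerkin method has the best possible factor until $n$ reaches $\sqrt D$ random or $\log D$ adaptive evaluations, and not beyond. The results hold for every contrast, on every bounded domain, in every dimension at least two.
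\end{abstract}

\section{Introduction}

Many problems of conduction, diffusion and flow lead to the boundary value problem
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla v^*)=f\quad\text{in }\Omega,\qquad v^*=0\quad\text{on }\partial\Omega .
\end{equation}
In a heterogeneous medium the coefficient $a$ varies over a very large number $D$ of cells, and only a small number $n$ of them can be inspected. One then looks for an approximate solution $\widehat v_n$ in a low-dimensional subspace $\Sub$. Its quality is expressed by an \emph{oracle inequality}
\begin{equation}\label{eq:oracle}
\E\|\widehat v_n-v^*\|^2\le\alpha\cdot\App+o(1),\qquad \App:=\inf_{v\in\Sub}\|v-v^*\|^2,
\end{equation}
where $\|v\|=\|\nabla v\|_{L^2}$. The \emph{approximation factor} $\alpha\ge1$ compares the estimator with an oracle that knows $v^*$. For the Galerkin method, C\'ea's lemma~\cite{cea} gives a factor proportional to the contrast of the medium.

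Mou, Pananjady and Wainwright~\cite{mpw} showed that factors of this kind can be information-theoretically necessary. For linear fixed-point equations observed with noise in a space of large dimension, no estimator improves on the factor of the projected equation. Equation~\eqref{eq:pde} is one of their motivating examples, but for it they prove only an upper bound. Their hard instances are unstructured matrices, whereas the unknown in~\eqref{eq:pde} acts by pointwise multiplication, and the differential operators around it are known. Moreover, one can often choose where to evaluate a coefficient.

This leaves two questions. Is the Galerkin method optimal for~\eqref{eq:pde}? If it can be improved, what is the best accuracy for a given number of evaluations, and how much is gained by choosing their locations?

\subsection{Contributions and organization}

We answer these questions for the approximation factor and for the energy $\int fv^*$, the quantity through which the effective conductivity of a medium is defined.
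\begin{itemize}
\item Theorem~\ref{thm:upper} gives estimators of every order $k$. Order $k$ costs $D^{1-1/k}$ uniformly located samples, or about $(\log D)^{\lfloor\log_2k\rfloor}$ adaptive ones. No periodicity, stationarity or separation of scales is assumed.
\item Theorem~\ref{thm:lower} gives lower bounds with the same thresholds. They hold for scalar coefficients with two values, observed without noise. For the energy they match the upper bounds exactly, constants included.
\item It follows that the Galerkin factor is exactly optimal below the second threshold. We also characterize the sample sizes at which the optimal factor is one.
\end{itemize}
Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main} states the theorems, Section~\ref{sec:conseq} draws consequences, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Related work}

\paragraph{Optimal approximation factors:} The closest work is~\cite{mpw}. We take from it the passive observation model and the use of a birthday argument against that model. The bound for projected contractions used below is due to Tsitsiklis and Van Roy~\cite{tvr}. Later studies of misspecification include~\cite{ajs,dw}, which concern policy evaluation. For finite elements, Werschulz~\cite{wer} proves optimality with respect to information on $f$ when the operator is known. Chen and K\v r\'i\v zek~\cite{ck} study C\'ea's constant as the mesh is refined. Here the subspace is fixed and the coefficient becomes finer.

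\paragraph{Numerical homogenization:} Methods for arbitrary rough coefficients, such as~\cite{mp,ozb}, read the whole coefficient. Cheaper methods rely on scale separation~\cite{ee} or on a stationary random model~\cite{mourrat}. Quantum algorithms for the fine-scale computations have also been proposed~\cite{loc,bdp}. These works do not determine the minimax error at a given number of point evaluations.

\paragraph{Bounds for composites:} The theory of composites bounds an effective conductivity in terms of its first few Taylor coefficients in the contrast, and uses sequential laminates as extremal structures~\cite{gp,milton}. Our extremal values belong to this hierarchy. The additional difficulty is to attain them with media that cannot be distinguished from samples. We control energies by the usual pair of primal and dual cell problems, as in~\cite{ak}.

\paragraph{Estimation with few samples:} Our passive estimator follows Kong and Valiant~\cite{kv}, who combine polynomial approximation with U-statistics at sample sizes $D^{1-1/k}$. The adaptive estimator uses random grids, familiar from the theory of singular integrals~\cite{hyt}, and the dyadic factorization of triangular truncation~\cite{kp}. Its doubling of the degree resembles the link between Newton's method and the Strahler number of a tree~\cite{ekl}. In the adaptive lower bound, measuring Hellinger distance per query follows Ben-David and Blais~\cite{bb}, and the bookkeeping adapts the heavy paths of Sleator and Tarjan~\cite{st}.

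\subsection{Notation}

We write $[r]=\{1,\dots,r\}$, $\|\cdot\|_p$ for the $L^p$ norm, $\avg_Q$ for the average over a set $Q$, and $e_1$ for the first coordinate vector. The Chebyshev polynomial $T_k$ satisfies $T_k(\cosh x)=\cosh(kx)$. Constants $c,C$ may change from line to line. They never depend on $D$, $n$ or the unknown coefficient. Limits are taken as $D\to\infty$ unless stated otherwise.

\section{Background}\label{sec:background}

\subsection{Problem formulation}

Fix $m\ge2$, a nonempty open set $\Omega\subseteq(0,1)^m$, and numbers $0<\mu<\beta$. Define $\omega>0$ by
\[
\cosh\omega=\frac{\beta+\mu}{\beta-\mu},\qquad\text{so that}\qquad\coth^2\omega=\frac{(\beta+\mu)^2}{4\mu\beta}.
\]
For $D=2^{mJ}$, let $\Cl$ be the class of symmetric matrix fields $a$ that satisfy $\mu I\preceq a\preceq\beta I$ and are constant on each dyadic cube of side $2^{-J}$. Thus $J\asymp\log D$ is the number of scales.

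Let $\X=H^1_0(\Omega)$, with $\langle u,v\rangle=\int\nabla u\cdot\nabla v$. Define an operator $A$ on $\X$ and an element $g\in\X$ by $\langle u,Av\rangle=\int\nabla u^\top a\nabla v$ and $\langle u,g\rangle=\int uf$. Then $A$ is self-adjoint with spectrum in $[\mu,\beta]$. The solution and its energy are
\[
v^*=A^{-1}g,\qquad \En(a)=\int_\Omega fv^*=\langle g,A^{-1}g\rangle .
\]
The source $f\in L^2(\Omega)\setminus\{0\}$ and the finite-dimensional subspace $\Sub\subset\X$ are known and do not depend on $D$. We write $\Pi$ for the orthogonal projection onto $\Sub$.

\paragraph{Observation models:} We observe $a(x_i)+W_i$ for $i\in[n]$, where the $W_i$ are independent symmetric matrices with standard Gaussian entries. In the \emph{passive} design, which is that of~\cite{mpw}, the points $x_i$ are observed, independent and uniform on $\Omega$. In the \emph{adaptive} design, each $x_i$ is chosen from the past observations and auxiliary randomness.

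\paragraph{Optimal errors:} Fix a design and a sequence of sample sizes $n=n_D$. The \emph{optimal approximation factor} $\alpha^*$ is the infimum of all $\alpha\ge1$ with the following property: for every $(\Sub,f)$, some sequence of $\Sub$-valued estimators satisfies~\eqref{eq:oracle} uniformly over $a\in\Cl$. The \emph{optimal relative error} $\varepsilon^*$ is the infimum of all $\varepsilon$ such that, for every $f$, some sequence of estimators satisfies
\[
\sup_{a\in\Cl}\E\big|\widehat\En_n/\En(a)-1\big|\le\varepsilon+o(1).
\]

\subsection{Examples}

Two informal examples indicate the form of the answer.

\paragraph{Laminates:} Arrange equal amounts of $\mu$ and $\beta$ in thin layers. The effective conductivity is their arithmetic mean along the layers and their harmonic mean across them. An observer who learns only the volume fractions cannot tell which of the two applies.

\paragraph{Laminates of laminates:} Now use these two materials as the phases of a new laminate, and repeat. The numbers
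\begin{equation}\label{eq:Y}
Y_j^+=\sqrt{\mu\beta}\,\coth(j\omega/2),\qquad Y_j^-=\sqrt{\mu\beta}\,\tanh(j\omega/2)
\end{equation}
satisfy $Y_1^+=\beta$ and $Y_1^-=\mu$. The arithmetic and harmonic means of $Y_j^\pm$ are $Y_{2j}^\pm$. The relative gap is
\begin{equation}\label{eq:gap}
\frac{Y_j^+-Y_j^-}{Y_j^++Y_j^-}=\frac1{\cosh(j\omega)},
\end{equation}
which is also the error of $j$ steps of Chebyshev iteration. This identity is the reason our two bounds meet.

\section{Main results}\label{sec:main}

For an integer $k\ge1$, define the threshold
\[
N_k=D^{1-1/k}\quad\text{(passive design)},\qquad N_k=J^{\lfloor\log_2k\rfloor}\quad\text{(adaptive design)}.
\]
In the passive design, $n\gg N_k$ and $n\ll N_k$ mean that $n/N_k$ tends to $\infty$ and to $0$, respectively. In the adaptive design they mean that $n(\log J)^{-C_k}/N_k\to\infty$ and that $n(\log J)^{C_k}/N_k\to0$. Here $0=C_1\le C_2\le\cdots$ are suitable constants depending only on $k$.

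\subsection{Upper bounds}

The solution satisfies the fixed-point equation $v^*=L_kv^*+p_k(A)g$, where
\begin{equation}\label{eq:cheb}
L_k=\frac1{\cosh(k\omega)}\,T_k\Big(\frac{(\beta+\mu)I-2A}{\beta-\mu}\Big)=I-A\,p_k(A)
\end{equation}
and $p_k$ is a polynomial of degree $k-1$. We estimate the solution $\bar v_k\in\Sub$ of the projected equation $\bar v_k=\Pi(L_k\bar v_k+p_k(A)g)$. For $k=1$ this is the Galerkin solution.

\begin{theorem}\label{thm:upper}
In either design, suppose that $n\gg N_k$. For every $(\Sub,f)$ there are estimators $\widehat v_n\in\Sub$ and $\widehat\En_n$ such that, uniformly over $a\in\Cl$,
\[
\E\|\widehat v_n-v^*\|^2\le\coth^2(k\omega)\,\App+o(1),\qquad
\E\Big|\frac{\widehat\En_n}{\En(a)}-1\Big|\le\frac1{\cosh((k+1)\omega)}+o(1).
\]
\end{theorem}
\noindent See Section~\ref{sec:pf-upper} for the proof.

The task is to estimate the moments $\langle u,A^kw\rangle$. Such a moment contains $k-1$ singular integrals, each spread over $J$ scales, so one might expect the exponent of $J$ to grow linearly in $k$. The adaptive estimator avoids this. It walks down a tree of cubes and uses crude estimates of lower moments to tilt each step. One further factor of $J$ then doubles the degree that can be reached.

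\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
In either design, let $k\ge1$ and suppose that $n\ll N_{k+1}$, at least along a subsequence. Then
\[
\varepsilon^*\ge\frac1{\cosh((k+1)\omega)}\qquad\text{and}\qquad\alpha^*\ge1+\frac1{40\sinh^2(k\omega)} .
\]
For $k=1$ we have the stronger bound $\alpha^*\ge\coth^2\omega$. All three bounds hold even if the observations are noiseless and $a$ takes only the values $\mu I$ and $\beta I$.
\end{theorem}
\noindent See Section~\ref{sec:pf-lower} for the proof.

An adaptive observer could locate an ordinary laminate by a binary search over scales. We therefore spread each lamination over nearly $J$ scales, with a very small change at each one. The main step is to show that this divides the information in a query by nearly $J$, in a form that can be iterated.

\subsection{Combining the bounds}

Since $\coth^2x=1+1/\sinh^2x$, the two theorems give the following.

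\begin{corollary}\label{cor:main}
If $N_k\ll n\ll N_{k+1}$, then
\[
\varepsilon^*=\frac1{\cosh((k+1)\omega)}\qquad\text{and}\qquad\frac1{40}\le(\alpha^*-1)\sinh^2(k\omega)\le1 .
\]
\end{corollary}

In the passive design every order $k$ occurs. In the adaptive design, a budget $n=\lfloor J^q\rfloor$ with $h<q<h+1$, for an integer $h\ge0$, has order $k=2^{h+1}-1$. The minimax error is therefore a step function of $q$ that jumps exactly at the positive integers. Table~\ref{tab} gives an example.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & passive design & adaptive design & $\varepsilon^*$ & $\alpha^*$\\ \hline
1 & $1\ll n\ll D^{1/2}$ & $1\ll n\ll J$ & $8/17$ & $25/9$\\
2 & $D^{1/2}\ll n\ll D^{2/3}$ & does not occur & $16/65$ & $\le1.285$\\
3 & $D^{2/3}\ll n\ll D^{3/4}$ & $J\ll n\ll J^2$ & $32/257$ & $\le1.065$\\
7 & $D^{6/7}\ll n\ll D^{7/8}$ & $J^2\ll n\ll J^3$ & $512/65537$ & $\le1.00025$\\ \hline
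\end{tabular}
\caption{Optimal errors at contrast $\beta/\mu=9$, where $\omega=\log2$.}\label{tab}
\end{table}

\section{Consequences for specific problems}\label{sec:conseq}

\subsection{Galerkin methods and sharp oracle inequalities}

\begin{corollary}
(a) If $n\to\infty$ and $n\ll N_2$, then $\alpha^*=(\beta+\mu)^2/(4\mu\beta)$, and the Galerkin method attains this factor. If $n\gg N_2$, then $\alpha^*$ is strictly smaller.

(b) In the passive design, $\alpha^*=1$ if and only if $\liminf\log n/\log D\ge1$. In the adaptive design, $\alpha^*=1$ if and only if $\log n/\log\log D\to\infty$.
\end{corollary}

Part (a) uses Theorem~\ref{thm:upper} with $k=1,2$ and Theorem~\ref{thm:lower} with $k=1$. The conditions in part (b) imply $n\gg N_k$ for every $k$. When they fail, $n\ll N_{k+1}$ along a subsequence for some $k$.

\subsection{Estimating the energy to a given accuracy}

Let $0<\varepsilon<1/\cosh(2\omega)$, and let $k$ be the least integer with $\cosh((k+1)\omega)\ge1/\varepsilon$. Then $\varepsilon^*\le\varepsilon$ when $n\gg N_k$, and $\varepsilon^*>\varepsilon$ when $n\ll N_k$. In the adaptive design, the exact exponent of $\log D$ is thus
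\[
\Big\lfloor\log_2\big(\lceil\omega^{-1}\operatorname{arccosh}(1/\varepsilon)\rceil-1\big)\Big\rfloor .
\]
It does not depend on the domain or on its dimension.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

Fix $k$ and the design. Call a uniformly bounded functional of $a$ \emph{estimable} if, whenever $n\gg N_k$, it has estimators whose mean-squared error tends to zero uniformly over $\Cl$. Sums and products of estimable functionals are estimable, by splitting the sample and clipping the estimates. So are uniform limits, by a diagonal argument.

\begin{proposition}\label{prop:moments}
For fixed $u,w\in\X$ and $j\le k$, the moment $\langle u,A^jw\rangle$ is estimable.
\end{proposition}

Take this as given. The operator $L_k$ has norm at most $\gamma_k:=1/\cosh(k\omega)<1$. The Neumann series $\bar v_k=\sum_{i\ge0}(\Pi L_k\Pi)^i\,\Pi p_k(A)g$ therefore shows that the coordinates of $\bar v_k$ are estimable. Since $\bar v_k-\Pi v^*=\Pi L_k(\bar v_k-v^*)$, we have
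\[
\|\bar v_k-v^*\|^2\le\gamma_k^2\|\bar v_k-v^*\|^2+\App .
\]
The first claim follows, because $1/(1-\gamma_k^2)=\coth^2(k\omega)$ and $\|\bar v_k-v^*\|\le C$.

The functional $\langle g,p_{k+1}(A)g\rangle$ is also estimable. It differs from $\En(a)$ by $\langle g,A^{-1}L_{k+1}g\rangle$, which has absolute value at most $\gamma_{k+1}\En(a)$. As $\En(a)\ge\|g\|^2/\beta$, the second claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:moments}}

\subsubsection{Reduction to the torus}

Set $a=0$ outside $\Omega$, and regard it as a function on the unit torus $\mathbb T$. Let $\Gamma$ and $P$ be the orthogonal projections of $L^2(\mathbb T;\mathbb R^m)$ onto $\nabla H^1(\mathbb T)$ and $\nabla H^1_0(\Omega)$. The operator $\Gamma$ is the Fourier multiplier $\xi\xi^\top/|\xi|^2$, equal to zero at $\xi=0$. It is bounded on $L^4$ by the Calder\'on--Zygmund theorem. In the products below, each operator acts column by column on everything to its right.

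Write $P=\Gamma-H$. Since $\nabla(Av)=P(a\nabla v)$, it is enough to estimate all expressions
\begin{equation}\label{eq:word}
\int u^\top a\,O_1\,a\cdots O_{j-1}\,a\,w,\qquad O_i\in\{\Gamma,H\},\quad j\le k,
\end{equation}
with fixed fields $u,w\in L^2$. By density we may take $u$ and $w$ smooth.

The operator $H$ is the orthogonal projection onto the gradients of functions that are harmonic in $\Omega$. For compact $\Omega'\subset\Omega$, interior estimates show that $1_{\Omega'}H$ is compact, and hence so is $H1_{\Omega'}$. The last $H$ in~\eqref{eq:word} acts on a field $F=a(\Gamma a)^iw$. Such fields are supported in $\Omega$ and bounded in $L^4$, so $\|1_{\Omega\setminus\Omega'}F\|_2\le C|\Omega\setminus\Omega'|^{1/4}$. The fields $HF$, over all $a$ and $D$, thus form a precompact set. For an orthonormal basis $(u_r)$, the expansion $HF=\sum_r\langle Hu_r,F\rangle_{L^2}\,u_r$ converges uniformly on this set. Hence~\eqref{eq:word} is a uniform limit of sums of products of expressions with fewer factors $H$.

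By induction we may take every $O_i=\Gamma$. The case $j=1$ is handled by a sample mean, and the thresholds increase with $j$. It remains to estimate, for $k\ge2$,
\[
M(\Gamma)=\int b_1\Gamma b_2\cdots\Gamma b_k,\qquad b_1=u^\top a,\quad b_2=\dots=b_{k-1}=a,\quad b_k=aw .
\]
Put $F_i=b_i\Gamma\cdots\Gamma b_k$. For every contraction $\Gamma'$ on $L^2$, telescoping gives
\begin{equation}\label{eq:tele}
|M(\Gamma')-M(\Gamma)|\le C\sum_{i=2}^k\|(\Gamma'-\Gamma)F_i\|_2 .
\end{equation}
Let $F^{>r}$ be the part of $F$ with frequencies $|\xi|>r$. We claim that
\begin{equation}\label{eq:tail}
\lim_{r\to\infty}\ \sup_{D}\sup_{a\in\Cl}\big\|F_i^{>2^Jr}\big\|_2=0 .
\end{equation}
Indeed, a translation of length at most $2^{-J}/r$ moves a fraction $O(1/r)$ of the points to another cell, and $1_\Omega,u,w$ are fixed. So it changes each $b_i$ by $o(1)$ in $L^4$ as $r\to\infty$, uniformly in $a$ and $D$. The operator $\Gamma$ commutes with translations, and $\|\Gamma F_{i+1}\|_4\le C$. By H\"older's inequality and backward induction, the translation changes $F_i$ by $o(1)$ in $L^2$. Averaging over these translations and applying Plancherel's identity gives~\eqref{eq:tail}.

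\subsubsection{The passive design}

Let $\Gamma'$ be the composition of $\Gamma$ with the heat semigroup at time $(\eta2^{-J})^2$. By~\eqref{eq:tele} and~\eqref{eq:tail}, $M(\Gamma')\to M(\Gamma)$ uniformly as $\eta\to0$. Fix $\eta$, and split the sample into $k$ equal batches. An observation at $x$ gives an unbiased estimate $\widehat b_i(x)$ of $b_i(x)$ with bounded second moment. Average
\[
|\Omega|^k\,\widehat b_1(x_1)\Gamma'(x_1,x_2)\widehat b_2(x_2)\cdots\Gamma'(x_{k-1},x_k)\widehat b_k(x_k)
\]
over all choices of one observation from each batch. This U-statistic is unbiased for $M(\Gamma')$.

Condition the summand on $j$ of its observations, at points $y_1,\dots,y_j$ listed in order. The second moment of the conditional expectation is at most
\[
C\int|U(y_1)|^2|G_1(y_1,y_2)|^2\cdots|G_{j-1}(y_{j-1},y_j)|^2|V(y_j)|^2\,dy .
\]
Here $\|U\|_4,\|V\|_4\le C$, and each $G_i$ is the kernel of a product that begins and ends with $\Gamma'$. Such a product and its adjoint map $L^2$ to $L^\infty$ with norm at most $C\sqrt D$. All row and column integrals of $|G_i|^2$ are therefore at most $CD$. By Schur's test the display is at most $CD^{j-1}$. Hoeffding's decomposition bounds the variance by $C\sum_{j=1}^kD^{j-1}/n^j$, which tends to zero.

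\subsubsection{The adaptive design}

We first replace $\Gamma$ by an operator that does not couple different levels of a tree. Fix an integer $R\ge1$, and draw $j_0$ uniformly from $[R]$. Regard $1$-periodic fields as fields on the torus of side $2^{j_0}$, with normalized measure. The root of the tree is a fundamental cube of this torus with a uniformly random corner. Each cube is divided into $B=2^{mR}$ equal children, down to depth $\ell=J+2$.

For an internal cube $Q$, let $\Delta_Q$ project onto the fields that are supported in $Q$, constant on its children, and of mean zero. Let $P_Q$ project onto $\nabla H_0^1(Q)$. Define
\[
\Gt^Q=\sum_{Q'\subseteq Q\text{ internal}}\Delta_{Q'}P_{Q'}\Delta_{Q'},\qquad\Gt=\Gt^{\rm root}.
\]
The ranges of the $\Delta_Q$ are mutually orthogonal, so $0\preceq\Gt\preceq I$.

\begin{lemma}\label{lem:grid}
There is a constant $C$, depending only on $m$, such that every $1$-periodic field $F$ satisfies
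\[
\E\|(\Gt-\Gamma)F\|_2^2\le\frac CR\|F\|_2^2+2\big\|F^{>2^{J+R}}\big\|_2^2 .
\]
\end{lemma}

With~\eqref{eq:tele} and~\eqref{eq:tail}, this shows that $\E|M(\Gt)-M(\Gamma)|^2\to0$ uniformly as $R\to\infty$. It therefore suffices to estimate $M(\Gt)$ for fixed $R$, uniformly over grids. Constants may now depend on $R$.

For an interval $I=\{i,\dots,i'\}\subseteq[k]$, put
\[
Z_I(Q)=\avg_Q\big(b_i\Gt^Qb_{i+1}\cdots\Gt^Qb_{i'}\big).
\]
We call the entries of $Z_I$ \emph{coordinates of degree $|I|$}. Our target is $Z_{[k]}({\rm root})$. At a leaf, the coordinates of degree one are averages of the $b_i$, and the others vanish.

From any starting cube $Q_{l_0}$ at depth $l_0$, let $(Q_l)$ be the path that moves to a uniformly random child at each step. Let $c_l\in[B]$ be the index of $Q_{l+1}$ in $Q_l$. Let $\delta(Q)$ be the largest difference between the values of a coordinate at two children of $Q$.

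\begin{lemma}\label{lem:algebra}
(a) All coordinates are bounded by $C$, and $\E\sum_{l\ge l_0}\delta(Q_l)^2\le C$ from every starting cube.

(b) Let $h\ge0$. The value at $Q_{l_0}$ of a coordinate of degree less than $2^{h+1}$ is a sum of at most $C$ terms of the form
\begin{equation}\label{eq:iter}
\E\Big[U(Q_\ell)\sum_{l_0\le l_1<\dots<l_p<\ell}\ \prod_{i=1}^pX_i(Q_{l_i})\chi_i(c_{l_i})\Big],\qquad0\le p\le k .
\end{equation}
Here $U$ is a monomial in the coordinates, and each $\chi_i:[B]\to\mathbb R$ has mean zero. Each $X_i(Q)$ is a polynomial in coordinates of degree less than $2^h$ at the children of $Q$, with $|X_i|\le C\delta$. All these polynomials have degree at most $k$, and neither they nor the $\chi_i$ depend on $a$ or $\ell$. If $h=0$, then $p=0$.
\end{lemma}

Let $\lambda$ denote any quantity of the form $C(\log\ell)^{C'}$, with $C'$ depending only on $k$. A \emph{sampler of cost $T$} for a number is a randomized procedure that uses at most $CT$ observations, has output bounded by $\lambda$, and has bias at most $Ce^{-c\log^2\ell}$. A degree-one coordinate at a leaf has a sampler of cost one: evaluate $b_i$ at a uniform point of the leaf, and clip the result at $C\log\ell$. A fixed polynomial in bounded quantities that have samplers also has a sampler, obtained from an independent call for each factor.

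\begin{lemma}\label{lem:steer}
If all the values $X_i(Q)$ have samplers of cost $T\ge1$, then~\eqref{eq:iter} has a sampler of cost $\ell T$. If $p=0$, it has a sampler of cost one.
\end{lemma}

By induction on $h$, every coordinate of degree less than $2^{h+1}$ has a sampler of cost $\ell^h$ at every cube. Take $h=\lfloor\log_2k\rfloor$ and average independent calls for $Z_{[k]}({\rm root})$. The mean-squared error is at most $\lambda\ell^h/n+o(1)$, which tends to zero if $C_k$ is large enough. This proves the proposition, given the three lemmas.

\subsubsection{Proof of Lemma~\ref{lem:grid}}

Let $F=ze^{\mathrm i\xi\cdot x}$ be a $1$-periodic plane wave with $|z|=1$ and $0<|\xi|\le2^{J+R}$. Cubes at depth $l$ have side $s_l=2^{j_0-lR}$. There is a unique $l\in\{0,\dots,\ell-1\}$ with $t:=s_l|\xi|\in(1,2^R]$. As $j_0$ ranges over $[R]$, the number $t$ falls once in each interval $(2^{i-1},2^i]$, $i\in[R]$.

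Let $\Delta_l$ and $P_l$ be the sums of $\Delta_Q$ and $P_Q$ over the cubes at depth $l$. The mean of $F$ on such a cube is $O(1/t)$, and its oscillation on a child is $O(t2^{-R})$. Hence $\|F-\Delta_lF\|_2\le C(t^{-1}+t2^{-R})$, and the same holds for the plane wave $\Gamma F$.

Next, $\|P_lF-\Gamma F\|_2\le Ct^{-1/2}$. If $z\perp\xi$, then $F$ is divergence-free and both terms vanish. If $z$ is parallel to $\xi$, then $F=\Gamma F$ has a potential of size $1/|\xi|$. Cutting this potential off within distance $1/|\xi|$ of the boundary of each cube changes its gradient by $O(t^{-1/2})$ in $L^2$.

Since $\Gt\Delta_l=\Delta_lP_l\Delta_l$, these bounds give $\|(\Gt-\Gamma)F\|_2\le C(t^{-1/2}+t2^{-R})$. The average of the right side over $j_0$ is at most $C/R$. For $\xi=0$ both operators vanish. Averaging over the corner makes $\E[\Gt\mid j_0]$ translation invariant, so it does not couple distinct frequencies. Thus, for every $1$-periodic $F$ with frequencies at most $2^{J+R}$,
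\[
\big|\E\langle F,(\Gt-\Gamma)F\rangle_{L^2}\big|\le(C/R)\|F\|_2^2 .
\]
Now use $0\preceq\Gt\preceq I$. If $\Gamma F=F$, then $\|(\Gt-\Gamma)F\|_2^2\le\langle F,(\Gamma-\Gt)F\rangle_{L^2}$. If $\Gamma F=0$, then $\|(\Gt-\Gamma)F\|_2^2\le\langle F,(\Gt-\Gamma)F\rangle_{L^2}$. Split the low frequencies of a general field into these two parts. On the high frequencies, use that $\Gt-\Gamma$ has norm at most one. \qed

\subsubsection{Proof of Lemma~\ref{lem:algebra}}

Let $Q^1,\dots,Q^B$ be the children of $Q$. On $Q^c$, the field $\Delta_QP_Q\Delta_QF$ equals $\sum_{c'}G_{cc'}\avg_{Q^{c'}}F$. By scaling, the matrices $G_{cc'}$ do not depend on $Q$. They satisfy $\sum_cG_{cc'}=\sum_{c'}G_{cc'}=0$. Expanding $\Gt^Q=\Delta_QP_Q\Delta_Q+\sum_c\Gt^{Q^c}$ yields
\begin{equation}\label{eq:rec}
Z_I(Q)=\frac1B\sum_cZ_I(Q^c)+\frac1B\sum_{s\ge2}\ \sum_{I_1,\dots,I_s}\ \sum_{c_1,\dots,c_s}Z_{I_1}(Q^{c_1})G_{c_1c_2}\cdots G_{c_{s-1}c_s}Z_{I_s}(Q^{c_s}),
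\end{equation}
where $I_1,\dots,I_s$ ranges over the partitions of $I$ into consecutive intervals.

Treat the values $y_c=y(Q^c)$ of the coordinates $y$ as variables, graded by degree. Let $\mathcal I$ be the ideal generated by the differences $y_c-y_{c'}$. Because of the zero sums of $G$, the first and last factors in the second term of~\eqref{eq:rec} can be replaced by differences. That term therefore lies in $\mathcal I^2$. It is homogeneous of degree $|I|$ and involves only coordinates of lower degree.

\paragraph{Part (a):} We use induction on the degree. For a coordinate $y$, write $y(Q)=\bar y(Q)+r(Q)$, where $\bar y$ is the mean over the children. In degree one, $r=0$. In general $|r|$ is at most $C$ times the largest squared difference among coordinates of lower degree, so $\E\sum_l|r(Q_l)|\le C$. Hence $y(Q_{l_0})=\E y(Q_\ell)+\E\sum_lr(Q_l)$ is bounded. Telescoping $y^2$ gives
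\[
\E\sum_l\operatorname{Var}\big(y(Q_{l+1})\mid Q_l\big)\le\E y(Q_\ell)^2+\E\sum_l|y(Q_l)^2-\bar y(Q_l)^2|\le C .
\]
Squared differences between children are at most $2B$ times this variance, which completes the induction.

\paragraph{Part (b):} We prove the claim for every monomial $\pi$ in the coordinates whose total degree is at most $k$ and less than $2^{h+1}$. Call a coordinate \emph{heavy} if its degree is at least $2^h$. A product of total degree less than $2^{h+1}$ has at most one heavy factor.

Write $\pi_c=\pi(Q^c)$. Modulo $\mathcal I^2$, both $\pi(Q)$ and $B^{-1}\sum_c\pi_c$ equal $\pi$ evaluated at the means $\bar y$. This follows from~\eqref{eq:rec} and from Taylor's formula, respectively. Their difference is thus a linear combination of terms
\[
(x_d-x_{d'})(y_c-y_{c'})\,\varpi
\]
of the same total degree as $\pi$, with $\varpi$ a monomial. By symmetry we may assume that $x$ is not heavy. If $\varpi$ has a heavy factor $z_e$, we use the identity
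\[
(y_c-y_{c'})z_e=(y_cz_c-y_{c'}z_{c'})+y_c(z_e-z_c)-y_{c'}(z_e-z_{c'}).
\]
In every case we obtain a sum of terms $X\cdot(\pi'_c-\pi'_{c'})$, where $X\in\mathcal I$ contains no heavy coordinate and $\pi'$ is a monomial of lower degree than $\pi$. With $\chi=B(1_{\{c\}}-1_{\{c'\}})$, such a term equals $\E[X(Q_l)\chi(c_l)\pi'(Q_{l+1})\mid Q_l=Q]$. Telescoping along the path gives
\[
\pi(Q_{l_0})=\E\pi(Q_\ell)+\sum_{(X,\chi,\pi')}\E\sum_{l\ge l_0}X(Q_l)\chi(c_l)\,\pi'(Q_{l+1}).
\]
Apply the same formula to $\pi'(Q_{l+1})$, and repeat. The degree falls each time, and in degree one the sum is empty. Finally, $X\in\mathcal I$ and part (a) give $|X|\le C\delta$. \qed

\subsubsection{Proof of Lemma~\ref{lem:steer}}

For $p=0$, call the sampler for $U$ at a uniform leaf. Now let $p\ge1$ and let $\ell$ be large.

\paragraph{Removing the ordering:} Let $r_0=\lceil\log_2\ell\rceil$, and choose $i$ uniformly from $[r_0]$. Give each dyadic interval of integers of length $2^i$ an independent random sign. Let $s(l)$ equal that sign on the left half of the interval and zero on the right half. Define $s'(l)$ with the halves exchanged. Then $r_0\E[s(l)s'(l')]=1\{l<l'\}$ for $0\le l,l'<\ell$. Multiplying $p-1$ independent copies gives random functions $s_1,\dots,s_p$, bounded by one, such that
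\[
1\{l_1<\dots<l_p\}=r_0^{p-1}\,\E\prod_is_i(l_i).
\]
Draw further independent signs $\sigma_1,\dots,\sigma_p$, and set
\[
W_l(Q,c)=\sum_{i=1}^p\sigma_is_i(l)X_i(Q)\chi_i(c),\qquad \Psi(\theta)=\E_{\rm path}\Big[U(Q_\ell)\prod_l\big(1+\theta W_l(Q_l,c_l)\big)\Big].
\]
Let $\Psi_p$ be the coefficient of $\theta^p$ in $\Psi$. Multiplying it by $\sigma_1\cdots\sigma_p$ and averaging keeps exactly the terms that use each index $i$ once. Hence~\eqref{eq:iter} equals $r_0^{p-1}\E[\sigma_1\cdots\sigma_p\Psi_p]$.

\paragraph{A bound on a disc:} Let $\mathsf v_l=\E[W_l^2\mid Q_l]\le C\delta(Q_l)^2$. Since $W_l$ has conditional mean zero, $\E[|1+\theta W_l|^2\mid Q_l]=1+|\theta|^2\mathsf v_l$ for complex $\theta$. The product $\prod_l|1+\theta W_l|^2/(1+|\theta|^2\mathsf v_l)$ thus has mean one. By the Cauchy--Schwarz inequality,
\[
|\Psi(\theta)|^2\le C\,\E\prod_l(1+|\theta|^2\mathsf v_l)\le C\sum_{j\ge0}(C|\theta|^2)^j .
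\]
For the last step, expand the product and apply Lemma~\ref{lem:algebra}(a) to the summation indices, from the last to the first. So $|\Psi|\le C$ on a disc whose radius does not depend on $\ell$.

\paragraph{Sampling $\Psi$:} Choose $\theta_0=1/\lambda$ sufficiently small, and let $\theta\in[-\theta_0,\theta_0]$. At the cube $Q_l$, call the samplers for the $X_i(Q_l)$ afresh, and substitute the results in $W_l$ to obtain $\widehat W_l$. Move to child $c$ with probability $(1+\theta\widehat W_l(Q_l,c))/B$. These numbers are nonnegative by the choice of $\theta_0$, and they sum to one because the $\chi_i$ have mean zero. At the leaf, return the output $\widehat U_\theta$ of the sampler for $U$.

The transition probabilities are linear in $\widehat W_l$. After averaging over the calls, they equal $(1+\theta W_l)/B$ up to $Ce^{-c\log^2\ell}$. Summing this error over the $\ell$ steps shows that $\widehat U_\theta$ is a sampler for $\Psi(\theta)$, of cost $\ell T$.

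\paragraph{Extracting the coefficient:} Let $r=\lceil\log^2\ell\rceil$, let $\mathsf P_j$ be the Legendre polynomials, and put
\[
\kappa(x)=\sum_{j\le r}(2j+1)\frac{\mathsf P_j^{(p)}(0)}{p!}\,\mathsf P_j(x).
\]
For $x$ uniform on $[-1,1]$ and a polynomial $q$ of degree at most $r$, orthogonality shows that $\E[\kappa(x)q(x)]$ is the coefficient of $x^p$ in $q$. Markov's inequality for polynomials gives $|\mathsf P_j^{(p)}(0)|\le j^{2p}$, so $|\kappa|\le\lambda$ on $[-1,1]$. By the bound on the disc, $\Psi(\theta_0x)$ is within $C2^{-r}$ of its Taylor polynomial of degree $r$. Therefore
\[
r_0^{p-1}\,\sigma_1\cdots\sigma_p\,\theta_0^{-p}\,\kappa(x)\,\widehat U_{\theta_0x}
\]
is a sampler for~\eqref{eq:iter}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

From now on coefficients are scalar and observations are noiseless. This only helps the estimator, which can add its own noise. Limits are taken along the given subsequence. Put $j=k+1$. In the adaptive design we may assume that $j$ is a power of two, since rounding $j$ down to such a power leaves $N_j$ unchanged and strengthens the conclusions.

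Let $Y_j^\pm(t)$ be the values~\eqref{eq:Y} computed from $(\mu+t,\beta+t)$. We use two kinds of pairs $Y_\pm(t)$:
\begin{enumerate}
\item[(i)] $Y_\pm(t)=(1-\vartheta)(\mu+t)+\vartheta Y_j^\pm(t)$, where $\vartheta\in(0,1]$;
\item[(ii)] for $j=2$ only, the arithmetic and harmonic means of $\beta+t$ and $\mu+t$ with weights $p$ and $1-p$, where $p\in(0,1)$.
\end{enumerate}

\begin{proposition}\label{prop:hard}
Suppose that $n\ll N_j$. Fix a pair as above and $\eta>0$. There are a function $\phi\in C_c^\infty(\Omega)$ with $\|\phi\|=1$ and, for large $D$, two priors on $\{\mu,\beta\}$-valued coefficients in $\Cl$ with the following properties. The total variation distance between the two laws of the data tends to zero, uniformly over sampling procedures. With $f=-\Delta\phi$, every $a$ drawn from the prior labelled $\pm$ satisfies
\[
|\En(a+t)-1/Y_\pm(t)|\le\eta\qquad\text{for all }t\in[-\mu/2,0].
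\]
\end{proposition}

Take this as given, and write $Y_\pm=Y_\pm(0)$. By the triangle inequality, every real estimator $\widehat\theta$ satisfies
\begin{equation}\label{eq:two}
\E_+|\widehat\theta-\En(a)|+\E_-|\widehat\theta-\En(a)|\ge\frac1{Y_-}-\frac1{Y_+}-2\eta-o(1).
\end{equation}
Take pair (i) with $\vartheta=1$ and let $\eta\to0$. We get $\varepsilon^*(1/Y_++1/Y_-)\ge1/Y_--1/Y_+$. By~\eqref{eq:gap}, this is the bound on $\varepsilon^*$.

For the approximation factor, let $\Sub$ be the span of $\phi$. Here $g=\phi$, so $\Pi v^*=\En(a)\phi$ and $\App=\|v^*\|^2-\En(a)^2$. The spectral theorem gives, for $0<t<\mu$,
\[
\|v^*\|^2\le\frac{\En(a-t)-\En(a)}t,\qquad\mu\beta\|v^*\|^2\le(\mu+\beta)\En(a)-1\le\frac{(\mu+\beta)^2}4\En(a)^2 .
\]
The second bound uses $(A-\mu)(\beta-A)A^{-2}\succeq0$. Taking $t=\sqrt\eta$, we find under the two priors that
\[
\App\le\frac{V_\pm}{Y_\pm^2}+C\sqrt\eta,\qquad V_\pm:=\min\Big\{Y_\pm'(0)-1,\ \frac1{\sinh^2\omega}\Big\}.
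\]
If $\widehat v_n=\widehat\theta\phi$ satisfies~\eqref{eq:oracle}, then $\E|\widehat\theta-\En(a)|^2\le(\alpha-1)\App+o(1)$ by Pythagoras' theorem. Insert this in~\eqref{eq:two} and let $\eta\to0$. The result is
\begin{equation}\label{eq:ratio}
\sqrt{\alpha^*-1}\ \ge\ \frac{Y_+-Y_-}{Y_-\sqrt{V_+}+Y_+\sqrt{V_-}} .
\end{equation}

\paragraph{The exact bound for $k=1$:} Use pair (ii), and let $Z$ equal $\beta$ with probability $p$ and $\mu$ otherwise. Then $V_+=0$ and $V_-\le Y_-^2\operatorname{Var}(1/Z)$. Hence
\[
\alpha^*-1\ge\frac{(\E[1/Z]-1/\E Z)^2}{\operatorname{Var}(1/Z)}=\frac{p(1-p)(\beta-\mu)^2}{(\E Z)^2}.
\]
At $p=\mu/(\mu+\beta)$ this equals $(\beta-\mu)^2/(4\mu\beta)=1/\sinh^2\omega$.

\paragraph{General $k$:} The right side of~\eqref{eq:ratio} is invariant under scaling, so assume that $\mu=\cosh\omega-1$ and $\beta=\cosh\omega+1$. Put $x=j\omega/2\ge\omega$. Then $Y_j^+=\sinh\omega\coth x\le\cosh\omega$ and $Y_j^-=\sinh\omega\tanh x$. Since $\sinh(j\omega)\le2\cosh\omega\sinh(k\omega)$,
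\[
Y_j^+-Y_j^-=\frac{2\sinh\omega}{\sinh(j\omega)}\ge\frac{\tanh\omega}{\sinh(k\omega)} .
\]
If $\cosh\omega\ge\sqrt2$, take $\vartheta=1$ and use $V_\pm\le1/\sinh^2\omega$. Then~\eqref{eq:ratio} gives $\sqrt{\alpha^*-1}\ge\tanh^2\omega/(2\sinh(k\omega))\ge1/(4\sinh(k\omega))$.

If $\cosh\omega<\sqrt2$, take $\vartheta=\mu/Y_j^+$, so that $Y_\pm\le2\mu$. Adding $t$ to both phases adds $t$ to $\cosh\omega$. Differentiating at $t=0$ gives
\begin{align*}
(Y_j^+)'&=\coth\omega\coth x-\frac{x}{\omega\sinh^2x}\le\Big(\coth\omega-\frac1\omega\Big)\coth x+\frac{\tanh x}\omega\le1+\coth\omega\tanh x,\\
(Y_j^-)'&=\coth\omega\tanh x+\frac x{\omega\cosh^2x}\le2\coth\omega\tanh x .
\end{align*}
Here we used $\tanh x\le x\le\sinh x\cosh x$ and $0\le\coth\omega-1/\omega\le\tanh\omega$. Thus $V_\pm\le2\vartheta\coth\omega\tanh x$, and~\eqref{eq:ratio} yields
\[
\alpha^*-1\ge\frac{(Y_j^+-Y_j^-)^2}{32\mu\cosh\omega}\ge\frac{\cosh\omega+1}{32\cosh^3\omega}\cdot\frac1{\sinh^2(k\omega)}\ge\frac1{40\sinh^2(k\omega)} .
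\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

By continuity we may take $\vartheta$ and $p$ to be dyadic rationals. Let $K$ be a power of two. A \emph{network} is a finite rooted tree whose leaves are labelled $\mu$ or $\beta$. Each internal node is \emph{parallel} or \emph{series}, and its number of children divides $K$. The \emph{value} of a leaf is its label. The value of a parallel node is the arithmetic mean of the values of its children, and that of a series node is their harmonic mean.

A network defines a coefficient on a cube recursively. A leaf fills its cube with its label. A node with $r$ children divides its cube into $K^{2m}$ equal subcubes, indexed by $(i_1,\dots,i_m)$. It fills each subcube with a copy of child number $i_2\bmod r$ if it is parallel, and of child number $i_1\bmod r$ if it is series. For networks of depth at most $L$, we tile the unit cube by \emph{blocks} of side $2^{-J}K^{2L}$ and place one network in each block. The resulting coefficient belongs to $\Cl$.

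\begin{lemma}\label{lem:laminate}
Let $\eta'\in(0,1)$, and let $\phi\in C_c^\infty(\Omega)$ satisfy $\|\phi\|=1$ and $\|\nabla\phi-(\partial_1\phi)e_1\|_2\le\eta'$. Suppose that the side of the blocks tends to zero, that $L/K\le\eta'$, and that every block has value within $\eta'$ of a number $Y\in[\mu,\beta]$. Then, for $f=-\Delta\phi$,
\[
|\En(a)-1/Y|\le C\eta'+o(1),
\]
where $C$ depends only on $(m,\mu,\beta)$. The same holds uniformly when any $t\in[-\mu/2,0]$ is added to both labels.
\end{lemma}

Such a $\phi$ exists for every $\eta'$: multiply a bump function by $\sin(rx_1)$ for large $r$, and normalize. Also, the case $\vartheta<1$ follows from the case $\vartheta=1$. Add a parallel root, let a fraction $\vartheta$ of its children be identical copies of the network, and let the others be leaves labelled $\mu$. It remains to construct random networks with the right values.

\subsubsection{The passive design}

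We define random networks $\mathcal N_j^z$ for $z=\pm$. Let $\mathcal N_1^+$ and $\mathcal N_1^-$ be the leaves $\beta$ and $\mu$. For $j\ge2$, draw a uniform sign $s$ and put $s'=-zs$. The root of $\mathcal N_j^z$ joins two parallel nodes in series. The first has children $\mathcal N_{j-1}^s$ and $\mathcal N_1^{s'}$. The second has children $\mathcal N_{j-1}^{-s}$ and $\mathcal N_1^{-s'}$. These subnetworks are independent given the signs.

The harmonic mean of $(x+y)/2$ and $(1/x+1/y)/2$ is $(x+y)/(1+xy)$. Divide all values by $\sqrt{\mu\beta}$ and apply the addition formula for $\tanh$. By induction, $\mathcal N_j^\pm$ always has value $Y_j^\pm$. This holds for arbitrary labels, and so also after adding $t$.

The shape of the tree does not depend on $z$. Moreover, any $j-1$ leaves have the same joint law for both values of $z$. If neither of the two new leaves is among them, their law depends only on the uniform sign $s$. Otherwise at most $j-2$ of them lie in each copy of $\mathcal N_{j-1}$. By induction the law of those does not depend on $s$, and $s'$ is uniform.

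For pair (ii), use instead a single node, parallel for $z=+$ and series for $z=-$. A uniformly random fraction $p$ of its leaves is labelled $\beta$. The coefficient at any one point then has the same law in both cases.

Fix $K$ large, and draw independent networks for the different blocks. There are $cD$ blocks. The probability that some block receives $j$ or more sample points is at most $Cn^j/D^{j-1}$, which tends to zero. Given any other configuration of points, the two laws of the data coincide. Lemma~\ref{lem:laminate} completes this case.

\subsubsection{The adaptive design}

Let $j=2^h$. For a large integer $\ell$, let $K$ be the power of two in $[\ell^6,2\ell^6)$, and let $\tau=1/\log\ell$. Take $p=1/2$ for pair (i). Let $x_p$ be the number that a standard Gaussian exceeds with probability $p$. Define $\psi(x)=-(1-\tau)$ for $x\le x_p-\tau$ and $\psi(x)=1-\tau$ for $x\ge x_p+\tau$, with linear interpolation in between.

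Given two laws $\nu_\pm$ on the labellings of one tree, we build new laws $\nu'_z$, for $z=\pm1$, as follows.
\begin{itemize}
\item The root is a parallel node of generation $0$, with state $X=0$.
\item A parallel node of generation less than $\ell$, with state $X$, has $K$ series children. Each series node $b$ draws an independent uniform sign $\xi_b$. Its two \emph{sides} are parallel nodes of the next generation, with states $X+\xi_b/\sqrt\ell$ and $X+z\xi_b/\sqrt\ell$.
\item A parallel node of generation $\ell$, with state $X$, has $K$ children called \emph{slots}. Each slot independently draws a sign with mean $\psi(X)$, and is filled with a sample from $\nu_+$ or $\nu_-$ accordingly.
\end{itemize}
Start from the single leaves $\beta$ and $\mu$, and apply this construction $h$ times. The shape of the tree is again independent of $z$, and its depth is $L=O(\ell)$. Choose $\ell\asymp J/\log J$ so that $K^{2L+1}\le2^J$, and place the \emph{same} sample in all blocks. An evaluation of $a$ then reveals the label of one leaf.

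\paragraph{The values:} There are $e^{O(\ell\log\ell)}$ nodes. By Hoeffding's inequality and a union bound, with probability tending to one the mean of the $K$ signs below every parallel node is within $\ell^{-2}$ of its conditional expectation. Arithmetic and harmonic means are monotone and homogeneous, so they do not enlarge relative errors. On this event the value of the network is therefore within a factor $1+O(L\ell^{-2})$ of the value obtained by replacing every empirical mean by its expectation.

We compute that value for one application of the construction. Suppose that the two kinds of slots have values $y_\pm$. A node of generation $\ell$ with state $X$ then has value $y(X)=\frac{1+\psi(X)}2y_++\frac{1-\psi(X)}2y_-$. Let $X_\ell$ be a sum of $\ell$ independent signs divided by $\sqrt\ell$. If $z=+1$, the two sides of each series node have equal values, and the root has value $\E y(X_\ell)$. If $z=-1$, the series children of each parallel node have equal values, and the root has value $1/\E[1/y(X_\ell)]$.

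By the central limit theorem, these converge to the arithmetic and harmonic means of $y_+$ and $y_-$ with weights $p$ and $1-p$. After $h$ applications we obtain $Y_\pm(t)+o(1)$, uniformly in $t$. Conditioning on the event above changes each prior by $o(1)$ in total variation, and Lemma~\ref{lem:laminate} gives the claim about the energies.

\paragraph{The information in a query:} Consider a deterministic procedure that reads at most $\ell^h$ leaves. Let $P_\pm$ be the laws of its transcript $T$ under $\nu_\pm$. Let $|T|$ be its number of queries, and let $\bar\E$ denote expectation under $(P_++P_-)/2$. We say that $\nu_\pm$ have \emph{rate} $\epsilon$ if every such procedure satisfies
\[
d_H^2(P_+,P_-):=1-\sum_T\sqrt{P_+(T)P_-(T)}\le\epsilon\,\bar\E|T| .
\]
Here $\lambda$ denotes any quantity $C(\log\ell)^{C'}$, with $C$ depending on $h$ and $C'$ absolute.

\begin{lemma}\label{lem:rate}
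If $\nu_\pm$ have rate $\epsilon\in[\ell^{-h},1]$ and $\ell$ is large, then $\nu'_\pm$ have rate $\lambda\epsilon/\ell$.
\end{lemma}

The initial pair has rate one. After $h$ applications, $n$ queries give $d_H^2\le n(\lambda/\ell)^h$. If $C_j$ is large enough, then $n\le\ell^h$ eventually and this bound tends to zero. Randomized procedures are handled by conditioning on their randomness. This proves the proposition, given the two lemmas.

\subsubsection{Proof of Lemma~\ref{lem:laminate}}

Let a cube $Q$ of side $s$ carry a network of depth $L$ and value $y$. We claim that there are fields $e_Q\in e_1+\nabla H^1_0(Q)$ and $\sigma_Q$, with $(\sigma_Q-e_1)1_Q$ divergence-free in $\mathbb R^m$, such that
\begin{equation}\label{eq:cell}
\avg_Q\,a|e_Q|^2\le(1+CL/K)\,y,\qquad\avg_Q\,a^{-1}|\sigma_Q|^2\le(1+CL/K)/y .
\end{equation}
At a leaf both fields equal $e_1$. At an internal node, let $y_i$ be the values of the children, and let $\zeta=\min\{1,K\operatorname{dist}(\cdot,\partial Q)/s\}$.

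At a series node, obtain $\sigma_Q$ by joining the fields of the subcubes. For $e_Q$, take the periodic function $\chi(x_1)$ of mean zero with $1+\chi'=y/y_i$ on the layers of type $i$. Its period is at most $s/K$, so $|\chi|\le Cs/K$. The field $e_1+\nabla(\zeta\chi)$ is bounded by $C$. It equals $(y/y_i)e_1$ on each subcube where $\zeta=1$, and there we replace $e_1$ by the field of that subcube. The average of $(y/y_i)^2y_i$ is $y$, and the remaining subcubes have volume fraction at most $2m/K$. So the relative error grows by at most $C/K$.

At a parallel node, obtain $e_Q$ by joining. For $\sigma_Q$, take $1+\chi'(x_2)=y_i/y$, start from $e_1+(\partial_2(\zeta\chi),-\partial_1(\zeta\chi),0,\dots,0)$, and argue in the same way. This proves~\eqref{eq:cell}.

Now let $Q$ range over the blocks, and put $\theta_Q=\avg_Q\partial_1\phi$, so that $\sum|Q|\theta_Q^2\le1$. For large $D$, the blocks that meet the support of $\phi$ lie in $\Omega$. Define $w\in\X$ and $\sigma$ by
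\[
\nabla w=\nabla\phi+\sum_Q\theta_Q(e_Q-e_1)1_Q,\qquad\sigma=\nabla\phi+\sum_Q\theta_Q(\sigma_Q-e_1)1_Q .
\]
In $L^2$, these fields are within $\eta'+o(1)$ of $\sum\theta_Qe_Q1_Q$ and $\sum\theta_Q\sigma_Q1_Q$. Since $e_Q-e_1$ has mean zero on $Q$, we have $\langle\phi,w\rangle=1+o(1)$. Since $\sigma-\nabla\phi$ is divergence-free, we have $\En(a)=\int\sigma\cdot\nabla v^*$. The Cauchy--Schwarz inequality gives
\[
\frac{\langle\phi,w\rangle^2}{\int a|\nabla w|^2}\le\En(a)\le\int a^{-1}|\sigma|^2,
\]
and~\eqref{eq:cell} finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:rate}}

We couple the two models so that their increments agree on the more heavily queried side of each series node. As the procedure runs, we revise the coupling, and we show that the revisions cost little.

Fix a deterministic procedure that makes at least one query. After it stops, let all the quantities below stay constant. Write $T_t$ for the transcript after $t$ queries.

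\paragraph{Likelihoods:} Let $\Q$ be the law of the transcript when the slots are filled independently from $\bar\nu=(\nu_++\nu_-)/2$. Under $\Q$, let $\rho_x(t)$ be the posterior mean of the sign of slot $x$ given $T_t$. It depends only on the answers obtained inside $x$. Given the states $X=(X_x)$ of the parents of the slots, the probability of $T_t$ factors over the slots. It equals $\Q(T_t)\Lambda_t(X)$, where
\[
\Lambda_t(X)=\prod_x\big(1+\rho_x(t)\psi(X_x)\big).
\]
We write $\E_X$ for expectation under this law.

Suppose that query $t$ lies in slot $x$. Put $\Delta_t=\rho_x(t)-\rho_x(t-1)$ and $\mathsf v_t=\E_\Q[\Delta_t^2\mid T_{t-1}]$. Then $\E_\Q[\Delta_t\mid T_{t-1}]=0$, and
\begin{equation}\label{eq:step}
\frac{\Lambda_t(X)}{\Lambda_{t-1}(X)}=1+\Delta_t\kappa_t(X_x)\in\Big[\frac\tau2,\frac2\tau\Big],\qquad\kappa_t=\frac\psi{1+\rho_x(t-1)\psi}.
\end{equation}
The function $\kappa_t$ is $\tau^{-3}$-Lipschitz. Define the \emph{cost} of the query to be $c_t=\epsilon+\mathsf v_t+\Delta_t^2\in[\epsilon,6]$. We claim that, for every $X$,
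\begin{equation}\label{eq:cost}
\E_X\sum_tc_t\le\lambda\epsilon\,\E_X|T| .
\end{equation}
To see this, fix the contents of all slots except $x$. What remains is a deterministic procedure on slot $x$, making $n_x$ queries. Under $\bar\nu$, the sums of $\mathsf v_t$ and of $\Delta_t^2$ over these queries both have the same mean as the final value of $\rho_x^2$. This mean is at most twice the squared Hellinger distance for the procedure on $x$, and so at most $2\epsilon\,\E_{\bar\nu}n_x$. Given $X$, the slot is independent of the others, and its law lies between $\tau\bar\nu$ and $2\bar\nu$. Changing measure on both sides and summing over $x$ proves~\eqref{eq:cost}.

\paragraph{Preferred sides:} The cost of a node is the total cost of the queries made below it so far. For a series node $b$ we denote it by $c_b(t)$. Each series node has a preferred side, initially arbitrary. Just before the first query below $b$, we prefer the side that this query enters. After each query, we \emph{switch} the preference at every node whose other side has more than twice the cost of its preferred side.

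Let $d_t$ be the number of nodes at which the path of query $t$ enters the side that is not preferred. Such a node has cost at least $\epsilon$, and the side entered carries at most two thirds of that cost. The total cost is at most $6\ell^h$. Hence $d_t\le C\log\ell$.

Suppose that, at a switch, the newly preferred side has cost $u$. The other side has cost less than $u/2$, so $c_b(t)\le3u/2$. When the preference at $b$ was last set, the newly preferred side had no more cost than the other side. So it has gained at least $u/2$ since then, all of it while not preferred. Therefore
\begin{equation}\label{eq:switch}
\sum_{\text{switches }(b,t)}c_b(t)\le3\sum_td_tc_t\le\lambda\sum_tc_t .
\end{equation}

\paragraph{The coupling:} Given the preferences and uniform signs $\xi$, put $\xi'_b=\xi_b$ if the first side of $b$ is preferred, and $\xi'_b=-\xi_b$ otherwise. Let $X$ be the states generated by $\xi$ with $z=+1$, and let $X'$ be those generated by $\xi'$ with $z=-1$. Their increments agree on all preferred sides. Define
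\[
\Phi=\E_\xi\sqrt{\Lambda_t(X)\Lambda_t(X')},
\]
a function of the transcript and the current preferences. For a fixed transcript the signs $\xi'$ are also uniform. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:aff}
\Q(T_t)\,\Phi\le\sqrt{P_+(T_t)P_-(T_t)}\le\tfrac12\big(P_+(T_t)+P_-(T_t)\big),
\end{equation}
where $P_\pm$ now refer to $\nu'_\pm$. Initially $\Phi=1$. So $d_H^2(P_+,P_-)$ is at most the total decrease of $\E_\Q\Phi$ during the procedure. Setting a preference before the first visit to $b$ leaves $\Phi$ unchanged, because the likelihood does not yet depend on the sign at $b$. It remains to treat queries and switches.

\paragraph{The decrease at a query:} At the queried slot, $|X_x-X'_x|\le2d_t/\sqrt\ell$. Both ratios in~\eqref{eq:step} have conditional mean one under $\Q$. Writing $\kappa=\kappa_t(X_x)$ and $\kappa'=\kappa_t(X'_x)$, and conditioning on $T_{t-1}$, we get
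\[
1-\E_\Q\sqrt{(1+\Delta_t\kappa)(1+\Delta_t\kappa')}=\tfrac12\,\E_\Q\big(\sqrt{1+\Delta_t\kappa}-\sqrt{1+\Delta_t\kappa'}\big)^2\le\frac{\lambda\mathsf v_t}\ell .
\]
By~\eqref{eq:aff}, all the queries together decrease $\E_\Q\Phi$ by at most $(\lambda/\ell)\,\bar\E\sum_tc_t$.

\paragraph{The decrease at a switch:} Perform the switches one at a time. For a switch $(b,t)$, fix all the signs at other nodes. Regard $\sqrt{\Lambda_t(X)}$ as a function $F$ of $\xi_b$, and $\sqrt{\Lambda_t(X')}$ as a function $F'$ of $\xi_b'$. The switch changes the mean of $FF'$ by
\[
\tfrac12|F(1)-F(-1)|\,|F'(1)-F'(-1)|\le\tfrac14\big(F(1)-F(-1)\big)^2+\tfrac14\big(F'(1)-F'(-1)\big)^2 .
\]
Each term on the right involves only one of the two models. In either model, let $X$ now denote its states, let $X^b$ be the states after reversing the sign at $b$, and put $\mathcal L_{b,t}=\log(\Lambda_t(X^b)/\Lambda_t(X))$. By considering the sign with the larger likelihood, we see that
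\[
(F(1)-F(-1))^2\le2\,\E_{\xi_b}\big[\Lambda_t(X)\min\{1,\mathcal L_{b,t}^2\}\big],
\]
and likewise for $F'$. Multiplying by $\Q(T_t)$ and averaging over the signs produces the joint law of the signs and the transcript in that model. The switches therefore decrease $\E_\Q\Phi$ by at most
\begin{equation}\label{eq:loss}
\bar\E\sum_{\text{switches }(b,t)}\min\{1,\mathcal L_{b,t}^2\}.
\end{equation}

We bound $\mathcal L_{b,t}$ conditionally on the signs. By~\eqref{eq:step}, it is a sum of terms $\log(1+Z_s)$ over the queries $s\le t$ below $b$, where
\[
Z_s=\frac{\Delta_s\big(\kappa_s(X^b_x)-\kappa_s(X_x)\big)}{1+\Delta_s\kappa_s(X_x)}
\]
and $x$ is the slot of query $s$. Under $\E_X$ the $Z_s$ are martingale differences. They satisfy $|Z_s|\le\lambda|\Delta_s|/\sqrt\ell\le1/2$ and $\E_X[Z_s^2\mid T_{s-1}]\le\lambda\mathsf v_s/\ell$. Let $S_t=\sum Z_s$, and let $R_t$ be the sum of its realized and predictable quadratic variations. Then $R_t\le\lambda c_b(t)/\ell$ and $|\mathcal L_{b,t}-S_t|\le R_t$.

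For any square-integrable martingale started at zero, Bercu and Touati~\cite[Theorem 2.1]{bt} show that
\[
\Pr(|S_t|\ge x,\ R_t\le y)\le2e^{-x^2/(2y)}\qquad\text{for all }x,y>0 .
\]
Identify a visited node by its generation and the time of its first visit. The node is determined before that query is answered, so $S_t$ is still a martingale. Apply the inequality with $x=\sqrt y\log\ell$. Take a union bound over these identifiers, over $t$, and over dyadic ranges for $c_b(t)\in[\epsilon,6\ell^h]$. Outside an event of probability $\ell^Ce^{-(\log\ell)^2/2}$, we obtain
\[
|\mathcal L_{b,t}|\le\lambda\Big(\sqrt{c_b(t)/\ell}+c_b(t)/\ell\Big),\qquad\text{and hence}\qquad\min\{1,\mathcal L_{b,t}^2\}\le\frac{\lambda c_b(t)}\ell,
\]
for all visited $b$ and all $t$. There are at most $\ell^{h+1}$ switches, so the exceptional event contributes at most $\epsilon/\ell$ to~\eqref{eq:loss}. Adding the decreases from queries and switches, and using~\eqref{eq:switch} and~\eqref{eq:cost}, we conclude that
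\[
d_H^2(P_+,P_-)\le\frac\lambda\ell\,\bar\E\sum_tc_t+\frac\epsilon\ell\le\frac{\lambda\epsilon}\ell\,\bar\E|T| .
\]
This proves the lemma. \qed

\section{Discussion}

For elliptic equations with sampled coefficients, a sampling budget acts as a limit on the degree of a polynomial iteration. For the energy, no use of the data improves on Chebyshev iteration of that degree. The design determines the cost of each degree. Several questions remain open.
\begin{itemize}
\item For $k\ge2$ we determine $\alpha^*-1$ only up to a universal constant. Our lower bounds on $\alpha^*$ also concern only estimators with values in the subspace.
\item The results are limits in $D$ with $k$, $\Sub$ and $f$ fixed. We have not tracked the constants in the adaptive estimator, and they are large. The errors inside the threshold windows are also unknown.
\item The adaptive estimator makes each step depend on earlier answers. We do not know the exact thresholds for designs that are chosen freely but in advance.
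\end{itemize}

\end{document}
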